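\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hh}{\mathbb H}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title[Non-classical Tracy--Widom laws for Wishart products]{Non-classical Tracy--Widom laws for products of Wishart matrices taken in principal axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We multiply $M$ independent $n\times n$ Wishart matrices with between $n$ and $O(n)$ degrees of freedom, placing each one in the principal axes of the product formed so far. Let the factors alternate between two of the real, complex and quaternion fields, with degrees of freedom in a convergent ratio. For $n^{1/4}\ll M\ll n$ the largest eigenvalue has a Tracy--Widom limit whose parameter is a weighted harmonic mean of the two Dyson indices, and every value in $(1,4)$ occurs. For $M\ll n^{1/4}$ the parameter is that of the last factor. In the narrower range $n^{4/5}\le M\ll n$ we obtain every parameter $\beta>0$ from real Gaussian data, by taking the variances and the correlations of each factor from samples of different sizes.
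\end{abstract}
\maketitle

\section{Introduction}
There is a Tracy--Widom law $TW_\beta$ for every $\beta>0$. It was shown in \cite{RRV} that the rescaled largest eigenvalues of the tridiagonal ensembles of \cite{DE} converge to points $\mathcal A^\beta_1>\mathcal A^\beta_2>\cdots$, the negatives of the Dirichlet eigenvalues of $-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}B'$ on $[0,\infty)$. By definition $TW_\beta$ is the law of $\mathcal A_1^\beta$. A single real, complex or quaternion Wishart matrix gives only $\beta=1,2,4$.

Gelbaum \cite{G} found that multiplication can change the parameter. The product of two independent tridiagonal $\beta$-Laguerre matrices has a $TW_{\beta_0}$ edge, where $\beta_0$ varies with the parameters of the factors and equals $2\beta$ when they agree. He asked whether anything similar happens for products of Wishart matrices, and whether the laws with $\beta\ne1,2,4$ can be seen in the setting of the classical ensembles.

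For ordinary products of Gaussian matrices the known limits are classical. The largest singular value of a product of $M$ complex Ginibre matrices of size $n$ has a $TW_2$ limit for fixed $M$ \cite{LWZ} and for $M=o(n)$ \cite{ABK,LWW}. Recently Liu and Zou \cite{LZ} obtained $TW_1$ for real factors and $M=o(n)$. See \cite{Ahn} for a general $\beta$ version of these products with $M$ of order $n$. In this paper we show that the non-classical laws do appear once the factors come from different fields and are multiplied in principal axes.

A Wishart matrix of type $(\beta,p)$ is $W=G^*G$, where $G$ is $p\times n$ with independent standard Gaussian entries, $\E|G_{ab}|^2=1$, which are real, complex or quaternion as $\beta=1,2,4$. Given independent nonnegative $n\times n$ matrices $W_1,\dots,W_M$, we define their \emph{product in principal axes} by
\begin{equation}\label{model}
\Lambda_0=I,\qquad \Lambda_j=\text{the diagonal matrix of the ordered eigenvalues of }\Lambda_{j-1}^{1/2}W_j\Lambda_{j-1}^{1/2},
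\end{equation}
and write $\lambda_1\ge\dots\ge\lambda_n$ for the entries of $\Lambda_M$. In statistical terms, each sample is drawn from a population whose principal variances are those of the previous sample. In matrix terms, for Wishart factors the $\lambda_i$ are the squared singular values of
\[G_MU_{M-1}^*G_{M-1}\cdots U_1^*G_1,\]
where $U_j$ holds the left singular vectors of the product to its right. If all factors are over one field, the $U_j$ can be absorbed into the Gaussian matrices. Then (\ref{model}) is the ordinary product, and for $M=2$ it has the law of the spectrum of $W_2W_1$. If the fields differ, the $U_j$ cannot all be absorbed, and they are an essential part of the model.

Given degrees of freedom $p_1,\dots,p_M$, put $p_0=n$ and let $v>0$ solve $\sum_{j=0}^M v/(p_j+v)=1$. Define
\begin{equation}\label{constants}
\mu_n=\frac1v\prod_{j=0}^M(p_j+v),\qquad h=\Bigg(\frac1{2v^2}-\sum_{j=0}^M\frac1{2(p_j+v)^2}\Bigg)^{1/3},\qquad \sigma_n=h\mu_n .
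\end{equation}
All parameters may depend on $n$. We say that the product \emph{has edge parameter} $\beta_0$ if for every fixed $k$, as $n\to\infty$,
\[\Big(\frac{\lambda_i-\mu_n}{\sigma_n}\Big)_{i\le k}\stackrel d\to\big(\mathcal A_i^{\beta_0}\big)_{i\le k};\qquad\text{in particular}\qquad\frac{\lambda_1-\mu_n}{\sigma_n}\stackrel d\to TW_{\beta_0}.\]

\begin{thm}\label{t1}
Fix $\beta',\beta''\in\{1,2,4\}$. Let the $W_j$ be Wishart matrices alternately of types $(\beta',p)$ and $(\beta'',q)$, the last being of type $(\beta',p)$. Assume that $p,q\ge n$, that $p,q=O(n)$, and that $p/q$ converges.
\begin{enumerate}
\item If $M=o(n^{1/4})$, the product in principal axes has edge parameter $\beta'$.
\item If $M/n^{1/4}\to\infty$ and $M=o(n)$, it has edge parameter $\beta_0$, where
\[\frac1{\beta_0}=\lim_{n\to\infty}\Big(\frac q{p+q}\cdot\frac1{\beta'}+\frac p{p+q}\cdot\frac1{\beta''}\Big).\]
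\end{enumerate}
\end{thm}

For example, square real and complex factors give $TW_{4/3}$. Real and quaternion factors give $\beta_0=\lim4(p+q)/(4q+p)$, which takes every value in $(1,4)$. For longer products we can reach the whole family using real matrices only. We write $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable.

\begin{thm}\label{t2}
Let $n\le p=O(n)$, $n^{4/5}\le M=o(n)$, and $p_1=\dots=p_M=p$. Let the $W_j$ be independent copies of $pX$, where $X$ is a nonnegative real symmetric matrix with independent diagonal entries,
\[\E X_{aa}=1,\qquad \Var X_{aa}=\frac2{\beta^{(n)}p},\qquad \E X_{ab}^2=\frac1p\quad(a\ne b),\]
and $\|(X-I)_{ab}\|_\nu\le C_\nu p^{-1/2}$ for all $a,b,\nu$. If $\beta^{(n)}\to\beta_0\in(0,\infty)$, the product in principal axes has edge parameter $\beta_0$.
\end{thm}

Here are two cases, each of which gives every $\beta_0>0$.
\begin{enumerate}
\item Let $\mathsf R$ be the correlation matrix of a real Wishart matrix with $p$ degrees of freedom. Let $q\mathsf D$ be the diagonal part of an independent one with $q$ degrees of freedom, and put $X=\mathsf D^{1/2}\mathsf R\mathsf D^{1/2}$. For $q=p$ the matrix $pX$ is again real Wishart. Each $\mathsf D_{aa}$ is $\chi^2_q/q$, and each off-diagonal $\mathsf R_{ab}$ is the inner product of two independent uniform unit vectors in $\R^p$. So the theorem applies with
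\[\beta_0=\lim q/p\]
whenever this limit exists in $(0,\infty)$.
\item Let $X=p^{-1}G^TG$, where the entries of $G$ are independent copies of a fixed real variable $g$ with mean $0$, variance $1$, all moments finite and $\E g^4>1$. Then $\beta_0=2/(\E g^4-1)$.
\end{enumerate}

Theorem \ref{t1} comes from a rule for arbitrary sequences of Wishart factors. Give factor $j$ the duration
\begin{equation}\label{tau}
\tau_j=\frac1{h^2(p_j+v)},
\end{equation}
and, counting time backwards from the last factor, let $\beta_n(s)=\beta_j$ for $\sum_{l>j}\tau_l<s\le\sum_{l\ge j}\tau_l$.

\begin{thm}\label{t3}
Let $W_j$ be Wishart of type $(\beta_j,p_j)$, where $n\le p_j\le Cn$ for a constant $C$, and let $M=o(n)$. If $\int_0^tds/\beta_n(s)\to t/\beta_0$ for every $t>0$, the product in principal axes has edge parameter $\beta_0$.
\end{thm}

The idea of changing $\beta$ by acting in the current eigenbasis is due to Allez, Bouchaud and Guionnet \cite{ABG,AG}. They alternate free and commuting Brownian increments, let the switching become infinitely fast at fixed $n$, and obtain Dyson Brownian motion with $\beta\in[0,2]$. In Theorem \ref{t1} the dimension grows with the number of factors, and no factor is close to a multiple of the identity, since its spectrum fills a Marchenko--Pastur interval. The theorem also locates the amount of switching that is needed, namely $n^{1/4}$ factors.

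To identify the limit we use the characterization of the Airy$_\beta$ line ensemble \cite{GXZ} due to Huang and Zhang \cite{HZ}. For convergence of $\beta$-corners processes to this ensemble see \cite{GXZ,HXX}. Most of our work is a rigidity estimate for chains whose index changes from step to step. It has to be free of losses in $n$, even logarithmic ones, because $n/M$ may diverge arbitrarily slowly. We prove it by the method of characteristics, which was used for Dyson Brownian motion in \cite{HL,AH}.

Section 2 contains the proofs, and Section 3 some remarks and open questions.

\section{Proof of Theorems \ref{t1}--\ref{t3}}
\subsection{Elementary steps}
We reduce all three theorems to chains of the following form. Let $x^0=(1,\dots,1)$, and let $x^k$ be the decreasingly ordered spectrum of $\diag(x^{k-1})^{1/2}Z_k\diag(x^{k-1})^{1/2}$. The $Z_k$ are independent, and are either all of type A or all of type B.

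\emph{Type A.} There are an integer $b_k>n$ and a real number $\beta_k\in[1,4]$ such that
\[Z_k=I-(\sqrt{\pi_i\pi_l})_{i,l\le n},\qquad(\pi_1,\dots,\pi_{b_k})\sim\mathrm{Dirichlet}(\beta_k/2,\dots,\beta_k/2).\]

\emph{Type B.} $Z_k$ is a copy of the matrix $X$ of Theorem \ref{t2}, and $\beta_k=\beta^{(n)}$.

The next lemma is the familiar description of the corners of an invariant matrix (see e.g. \cite{FR}).

\begin{lem}\label{split}
Fix $n$ and Wishart types $(\beta_j,p_j)_{j\le M}$. Replace factor $j$ by type A steps with index $\beta_j$ and $b=\bar b,\bar b-1,\dots,p_j+1$. As $\bar b\to\infty$, the final state multiplied by $\bar b^M$ converges in law to $(\lambda_1,\dots,\lambda_n)$.
\end{lem}
\begin{proof}
Let $U$ be a Haar unitary matrix of size $\bar b$ over the $j$th field, and consider the upper left corners of $U\diag(x,0)U^*$. Given its own spectrum and those of the larger corners, the corner of size $b$ is conjugation invariant. So the next corner is its compression to the orthogonal complement of a uniform unit vector. The squared moduli of the coordinates of this vector are Dirichlet, and their phases can be removed by a diagonal conjugation. Hence the $n$ nonzero eigenvalues perform a type A step.

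The corner of size $p_j$ is $T\diag(x)T^*$, where $T$ is the upper left $p_j\times n$ block of $U$. Thus the steps together act as the factor $T^*T$ in (\ref{model}). Finally $\bar b\,T^*T\to W_j$ in law, and $\Lambda_M$ is a continuous function of the factors.
\end{proof}

For a type A step and $a\in\C^n$ put $N_a=\sum_{i\le n}(b\pi_i-1)a_i$. Then $\E N_a=0$ and
\begin{equation}\label{dir}
\E N_aN_{a'}=\frac{b\sum a_ia_i'-\sum a_i\sum a_i'}{1+\beta b/2},\qquad\|N_a\|_\nu\le C_\nu\Big(\sum|a_i|^2\Big)^{1/2}.
\end{equation}
The identity is the Dirichlet covariance. For the bound write $\pi_i=\gamma_i/\Gamma$, where the $\gamma_i$ are independent Gamma$(\beta/2)$ variables and their sum $\Gamma$ is independent of $\pi$. Then
\[\|N_a\|_\nu\|\Gamma\|_\nu\le b\Big\|\sum a_i(\gamma_i-\E\gamma_i)\Big\|_\nu+\Big|\sum a_i\Big|\,\|\Gamma-\E\Gamma\|_\nu\le C_\nu b\Big(\sum|a_i|^2\Big)^{1/2},\]
while $\|\Gamma\|_\nu\ge\beta b/2$.

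\subsection{Notation and the characterization from \cite{HZ}}
Let $\Hh$ be the upper half plane. A Nevanlinna function is a holomorphic map $\Hh\to\Hh\cup\R$, extended to $\C\setminus\R$ by reflection. It is \emph{particle-generated} if the measure in its integral representation is a locally finite sum of unit masses, which are then its poles. We use the following case of \cite[Theorem 1.15]{HZ}. That theorem needs (a) only on a smaller domain and along a sequence of times tending to $-\infty$.

\begin{thm}[Huang--Zhang]\label{hz}
Let $\beta>0$, and let $(\Y_t)_{t\in\R}$ be random particle-generated Nevanlinna functions, continuous in $t$ for locally uniform convergence. Assume the following.
\begin{enumerate}
\item[(a)] There is a tight family of random variables $C_t\ge1$ such that all poles of $\Y_t$ are at most $C_t$, and $|\Y_t(w)-\sqrt w|\le C_t(\im\sqrt w)^{1/2}/\im w$ for $\im w\ge1$.
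\item[(b)] For $w\in\C\setminus\R$,
\[d\Y_t(w)=d\mathcal M_t(w)+\Big(\Big(\frac1\beta-\frac12\Big)\Y_t''(w)+\Y_t(w)\Y_t'(w)-\frac12\Big)dt,\]
where the $\mathcal M(w)$ are continuous martingales with
\[d\langle\mathcal M(w),\mathcal M(w')\rangle_t=\frac2\beta\,\partial_w\partial_{w'}\frac{\Y_t(w)-\Y_t(w')}{w-w'}\,dt,\]
understood by continuity at $w=w'$.
\end{enumerate}
Then the poles of $(\Y_t)$ form the Airy$_\beta$ line ensemble. In particular the poles of $\Y_0$ have the law of $(\mathcal A_i^\beta)_{i\ge1}$.
\end{thm}

To a chain we attach the functions
\[g_0(u)=\log\Big(1+\frac nu\Big),\qquad g_k(u)-g_{k-1}(u)=\begin{cases}-1/(b_k+u)&\text{type A},\\ u/p&\text{type B}.\end{cases}\]
A \emph{frame} is a pair $v,h>0$, not necessarily the pair in (\ref{constants}). Given a frame, put $m=hv$ and
\[\xi_i^k=\frac{\log x_i^k-g_k(v)}h,\qquad\phi(\zeta)=\frac h{e^{h\zeta}-1},\qquad Y_k(\zeta)=\sum_i\phi(\zeta-\xi_i^k)-m.\]
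A zero eigenvalue contributes nothing to the sum. Equivalently,
\begin{equation}\label{logdet}
Y_k(\zeta)+m=\partial_\zeta\log\prod_i(1-x_i^k/z),\qquad z=e^{g_k(v)+h\zeta}.
\end{equation}
The \emph{characteristics} and the \emph{time} are
\[f_k(y)=\frac{g_k(v+y/h)-g_k(v)}h,\qquad t_k=f_k'(0).\]
Direct substitution gives
\begin{equation}\label{char}
Y_0(f_0(y))=y,\qquad f_k(y)-f_{k-1}(y)=\frac{\delta_ky}{1+\eps_ky},\qquad t_k-t_{k-1}=\delta_k.
\end{equation}
Here $\eps_k=1/(h(b_k+v))\le1/m$ and $\delta_k=\eps_k^2$ for type A, while $\eps_k=0$ and $\delta_k=1/(h^2p)$ for type B.

A sequence of frames with terminal indices $k_*=k_*(n)$ is \emph{$L$-admissible} if
\begin{equation}\label{adm}
m\to\infty,\qquad L^{-1}\le hm^2\le L,\qquad v\le Ln,\qquad f_{k_*}(y)\to y^2\ \text{ locally uniformly on }\C,
\end{equation}
and if for type B also $\delta_k\le Lm^{-11}$. Note that then $v$ is of order $m^3$.

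\begin{prop}\label{main}
Consider infinite chains, with $t_k\to\infty$ as $k\to\infty$, in an admissible sequence of frames. Suppose that for all real $s<t$,
\begin{equation}\label{avg}
\sum_{k:\,s<t_k\le t}\frac{\delta_k}{\beta_k}\to\frac{t-s}{\beta_0}.
\end{equation}
Then $(\xi_i^{k_*})_{i\ge1}\to(\mathcal A_i^{\beta_0})_{i\ge1}$ in finite-dimensional distributions.
\end{prop}

From now on $n$ is large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $L$, $\beta_0$, the moment order $\nu$ and the constants $C_\nu$ of Theorem \ref{t2}. Any further dependence is stated.

\subsection{Outline of the proof}
A step advances the time by $\delta_k$. To leading order it produces a repulsion of strength $\delta_k$ between the $\xi_i$, whatever its index, and a noise of variance $2\delta_k/\beta_k$. This is why $1/\beta$ is the quantity that is averaged. Section 2.4 makes the computation exact and bounds the errors.

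In Section 2.5 we show that $Y_k(f_k(y))$ stays close to $y$ for as long as the particles stay below a parabolic barrier. The parabola keeps the particles far from the characteristics at early times, so that the errors are summable over the whole history of the chain. We then show that a particle crossing the barrier would contradict this estimate. This gives condition (a) of Theorem \ref{hz}. In Section 2.6 we pass to the limit and deduce the theorems.

\subsection{One step}
Fix $k$. Write $\xi=\xi^{k-1}$, $Y=Y_{k-1}$, $\phi_i=\phi(\zeta-\xi_i)$ and $S(\zeta)=\sum_i|\phi_i'|$, and drop the index from $\delta_k,\eps_k,\beta_k,b_k$.

\begin{lem}\label{elem}
Let $\eta=\im\zeta$ satisfy $0<h\eta\le1$, and let $|\zeta|\lesssim m^2$ and $\xi_1\le m^2$. Let $0<d\lesssim m^2$ be at most $\min_i|\zeta-\xi_i|$. Then
\begin{gather}
|\phi_i'|=-\frac{h}{\sin h\eta}\im\phi_i,\qquad S(\zeta)=\frac h{\sin h\eta}|\im Y(\zeta)|,\label{ward}\\
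|\phi_i|\lesssim d^{-1},\qquad|\phi_i|^2\lesssim|\phi_i'|\lesssim d^{-2},\qquad|\phi_i''|\lesssim|\phi_i'|/d,\label{phi}\\
\sum|\phi_i|\lesssim|Y(\zeta)+m|+m^2S(\zeta).\label{l1}
\end{gather}
\end{lem}
\begin{proof}
Put $\omega=h(\zeta-\xi_i)$. Then $|\phi_i'|=e^{\re\omega}|\phi_i|^2$ and $-h\im\phi_i=e^{\re\omega}|\phi_i|^2\sin h\eta$, which gives (\ref{ward}). Since $\re\omega\ge-C$, we have $|e^\omega-1|\gtrsim|\omega|$. Now (\ref{phi}) follows from $h\lesssim1/d$ and
\begin{equation}\label{ode}
\phi'=-\phi(\phi+h),\qquad\phi''=-\phi'(2\phi+h).
\end{equation}
If $\re\omega\le1$, then $|\phi_i|\gtrsim h$ and so $|\phi_i|\lesssim m^2|\phi_i'|$. If $\re\omega>1$, then $|\phi_i|\lesssim\re\phi_i$. Summing gives (\ref{l1}).
\end{proof}

By the last bound in (\ref{phi}), moving $\zeta$ by $o(d)$ changes $S$ by a factor $1+o(1)$. Also, $-Y$ maps the strip $0<\im\zeta<\pi/h$ into $\Hh\cup\R$. So by the Schwarz--Pick lemma, a bound on $Y$ at one point of a fixed compact subset of $\Hh$ bounds $Y$ and its derivatives on every such set.

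In the next lemma, expectations and norms are conditional on $x^{k-1}$.

\begin{lem}\label{step}
Fix $R\ge1$ and suppose that $\xi_1\le m^2$.

\emph{(i)} Let $\zeta,d$ be as in Lemma \ref{elem}, with $\frac12\le\eta\le Rm$ and $d\gtrsim1$. Let $|y|\le m/4$ and $|Y(\zeta)-y|\le R$. Let $\bar S\ge S(\zeta)$ satisfy $m^{-2}\le\bar S\le R$ and $\bar Sd\lesssim m$. Then
\[Y_k\Big(\zeta+\frac{\delta y}{1+\eps y}\Big)-Y(\zeta)=\mathcal N+\mathcal R+\mathcal L,\]
where $\E\mathcal N=0$ and
\[\|\mathcal N\|_\nu\lesssim\frac{\sqrt{\delta\bar S}}d,\qquad\|\mathcal R\|_\nu\lesssim\frac{\delta\bar S}d,\qquad|\mathcal L|\le(1+o(1))\frac{\delta S(\zeta)}{|1+\eps y|^2}|Y(\zeta)-y|.\]
For $n\ge n_0(R,\nu)$ the implied constants do not depend on $R$.

\emph{(ii)} Suppose that $|Y(\ii)|\le R$, and put $\Delta=Y_k-Y$. Uniformly for $\zeta,\zeta'$ in a fixed compact subset of $\C\setminus\R$, with constants depending on this set and on $R$, we have $\|\Delta(\zeta)\|_\nu\lesssim\sqrt\delta$ and
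\begin{align*}
\E\Delta(\zeta)&=\delta\Big(\Big(\frac1\beta-\frac12\Big)Y''(\zeta)-Y(\zeta)Y'(\zeta)+o(1)\Big),\\
\E\Delta(\zeta)\Delta(\zeta')&=\delta\Big(-\frac2\beta\,\partial_\zeta\partial_{\zeta'}\frac{Y(\zeta)-Y(\zeta')}{\zeta-\zeta'}+o(1)\Big).
\end{align*}
\end{lem}
\begin{proof}
Write $\zeta^+=\zeta+\delta y/(1+\eps y)$. Part (ii) will come from the expansions for (i), taken with $y=0$ and with $\bar S,d,\eta$ of order one, and from the identities
\begin{gather}
\sum\phi_i\phi_i'=-\tfrac12(Y''+hY'),\label{id1}\\
\sum\phi(\zeta-\xi_i)\phi(\zeta'-\xi_i)=\phi(\zeta'-\zeta)\big(Y(\zeta)-Y(\zeta')\big)-h\big(Y(\zeta')+m\big).\label{id2}
\end{gather}
The first follows from (\ref{ode}) and the second from partial fractions. In the setting of (ii), the right side of (\ref{id2}) is $-(Y(\zeta)-Y(\zeta'))/(\zeta-\zeta')+o(1)$. This may be differentiated, by Cauchy's formula.

\emph{Type A.} Let $N=\sum(b\pi_i-1)\phi_i$. The step multiplies $\prod(1-x_i/z)$ by $1+h^{-1}\sum\pi_i\phi_i$, which is a constant times $\eps^{-1}+Y+N$. Put
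\[\eps_1=\frac\eps{1+\eps y},\qquad\tilde\zeta=\zeta^+-\eps=\zeta-\eps_1,\qquad\eps_2=\frac\eps{1+\eps Y(\tilde\zeta)}=(1+o(1))\eps_1.\]
Functions written without an argument are evaluated at $\tilde\zeta$. By (\ref{logdet}),
\[Y_k(\zeta^+)=Y+\frac{Y'+N'}{\eps^{-1}+Y+N}=Y+\frac{\eps_2(Y'+N')}{1+\eps_2N}.\]
Applying (\ref{ward}) term by term gives $|Y'+N'|\lesssim|\im(Y+N)|$, so the fraction is bounded for every outcome. Therefore
\begin{equation}\label{expA}
Y_k(\zeta^+)=Y+\eps_2(Y'+N')\big(1-\eps_2N+\eps_2^2N^2-\eps_2^3N^3\big)+O(\eps^4|N|^4).
\end{equation}
By (\ref{dir}), (\ref{phi}) and the assumptions,
\[|Y'|\lesssim\bar S,\qquad\|N\|_\nu\lesssim\sqrt{\bar S},\qquad\|N'\|_\nu\lesssim\sqrt{\bar S}/d,\qquad\eps\bar S\lesssim1/d,\qquad\eps\sqrt{\bar S}\le1.\]
So $\mathcal N=\eps_2N'-\eps_2^2Y'N$ obeys the stated bound. By H\"older's inequality, every term of (\ref{expA}) of degree at least two in $(N,N')$ has norm $O(\delta\bar S/d)$. What remains of $Y_k(\zeta^+)-Y(\zeta)$ is
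\begin{equation}\label{detA}
Y+\eps_2Y'-Y(\zeta)=\big[Y+\eps_1Y'-Y(\zeta)\big]-\eps_1\eps_2Y'\cdot(Y-y).
\end{equation}
The bracket is $O(\delta\bar S/d)$ by Taylor's formula and (\ref{phi}). The last term equals $\mathcal L=-\eps_1\eps_2Y'\cdot(Y(\zeta)-y)$ up to an error $O(\eps^3\bar S^2)=O(\delta\bar S/d)$. This proves (i).

In the setting of (ii), (\ref{detA}) equals $-\delta(Y''/2+YY')+O(\eps^3)$. The only other contribution of order $\delta$ to the mean is $-\delta\E NN'$. Since $b\gtrsim m^3$ and $\sum\phi_i=O(m)$, (\ref{dir}) and (\ref{id1}) give $\E NN'=-Y''/\beta+o(1)$. Finally $\Delta=\eps N'+O(\delta)$ in $L^\nu$, so (\ref{dir}) and (\ref{id2}) give the covariance.

\emph{Type B.} Put $F=(Z_k-I)/h$, so that $\|F_{ab}\|_\nu\lesssim\sqrt\delta$. Let $\tilde\zeta=\zeta^++\delta m=\zeta+\delta(y+m)$, and again evaluate at $\tilde\zeta$ by default. With $\Phi=\diag(\phi_i)$, the step multiplies $\prod(1-x_i/z)$ by $\det(I-\Phi F)$. So (\ref{logdet}) gives
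\begin{equation}\label{expB}
Y_k(\zeta^+)=Y-\tr\Phi'F(I-\Phi F)^{-1}=Y-\tr\Phi'F-\tr\Phi'F\Phi F-\mathcal E,
\end{equation}
where
\[\mathcal E=\tr\Phi'F\Phi^{1/2}A(I-A)^{-1}\Phi^{1/2}F,\qquad A=\Phi^{1/2}F\Phi^{1/2}.\]
Let $|A|$ be the Hilbert--Schmidt norm, $P=\sum|\phi_a|$ and $Q=\sum_{a,b}|\phi_a'||\phi_b|F_{ab}^2$. Minkowski's inequality gives
\begin{equation}\label{hs}
\big\||A|\big\|_\nu\lesssim\sqrt\delta P,\qquad\|Q\|_\nu\lesssim\delta\bar SP.
\end{equation}
By (\ref{l1}), $P\lesssim m+m^2\bar S$, and hence $P^2d\lesssim Rm^5$. Since $\delta\lesssim m^{-11}$,
\begin{equation}\label{small}
\sqrt\delta P\le\delta^{1/4},\qquad\sqrt\delta P^2d\to0,\qquad\sqrt{\delta\bar S}\,Pd\to0.
\end{equation}

On the event $|A|\le\frac12$ we have $|\mathcal E|\le2Q|A|$. The complement has probability smaller than any power of $\delta$. Moreover $|\phi|\le h/\sin h\eta$ on the whole line at height $\eta$, so (\ref{expB}) shows that $\|\mathcal E\|_{2\nu}\lesssim n\lesssim\delta^{-2}$. With (\ref{hs}) and (\ref{small}) this gives $\|\mathcal E\|_\nu=o(\delta\bar S/d)$.

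The term $\tr\Phi'F=\sum\phi_a'F_{aa}$ is a sum of independent centered variables, and has norm $O(\sqrt{\delta\bar S}/d)$. The term $\tr\Phi'F\Phi F$ is bounded by $Q$, which has norm $o(\sqrt{\delta\bar S}/d)$. We take for $-\mathcal N$ the centered part of the sum of these two terms. Its mean is
\[\E\tr\Phi'F\Phi F=\delta Y'\cdot(Y+m)+\delta\Big(\frac2\beta-1\Big)\sum\phi_a\phi_a'.\]
By Taylor's formula, $Y-\delta(y+m)Y'-Y(\zeta)=O(\delta^2m^2\bar S/d)$ and $Y-Y(\zeta)=O(\delta m\bar S)$. Altogether, in $L^\nu$,
\[Y_k(\zeta^+)-Y(\zeta)=\mathcal N-\delta Y'\cdot(Y(\zeta)-y)-\delta\Big(\frac2\beta-1\Big)\sum\phi_a\phi_a'+o(\delta\bar S/d).\]
The second term is $\mathcal L$, and $\sum|\phi_a\phi_a'|\lesssim\bar S/d$. This proves (i). Part (ii) follows from the same formula, (\ref{id1}), (\ref{id2}) and $\Var F_{aa}=2\delta/\beta$.
\end{proof}

\begin{lem}\label{jump}
With probability tending to one, $\xi_1^k\le\max(\xi_1^{k-1},-m^2)+1$ for all $1\le k\le k_*$.
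\end{lem}
\begin{proof}
For type A we have $x_1^k\le x_1^{k-1}$, so $\xi_1^k\le\xi_1^{k-1}+\eps_k$.

For type B, $\sum_ix_i^k$ is a nonnegative martingale with mean $n$. With probability at least $1-1/m$ it never exceeds $mn$. Suppose that this bound holds at time $k-1$. Since $e^{g_{k-1}(v)}\ge n/v$, we then have $\sum e^{h\xi_i}\le mv\lesssim m^4$. At the real point $\zeta=\max(\xi_1,-m^2)+1$ we have $0\le\phi_i\lesssim e^{h\xi_i}$. So (\ref{hs}) gives $\||A|\|_\nu\lesssim\sqrt\delta m^4\le\delta^{1/8}$.

Let $\Lambda=\diag(x^{k-1})$ and $z=e^{g_{k-1}(v)+h\zeta}$. If $|A|<1$, then
\[z-\Lambda^{1/2}Z_k\Lambda^{1/2}=(z-\Lambda)^{1/2}(I-A)(z-\Lambda)^{1/2}\]
is positive definite. Since $g_k(v)>g_{k-1}(v)$, it follows that $\xi_1^k<\zeta$. Finally $|t_0|\le1/(h^2v)\lesssim m$, so $k_*\lesssim m/\delta$. A union bound with $\nu$ large completes the proof.
\end{proof}

\subsection{Rigidity}
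From the formula for $g_0$ we have $\xi_1^0\le-cm^2$, $|t_0|\lesssim m$, and $|f_0|\lesssim m^2$ on $|y|\le m/2$. By (\ref{char}), the last bound holds for every $f_k$ with $k\le k_*$. Hence $|f_k''|\lesssim1$ and $|f_k'''|\lesssim1/m$ on $|y|\le m/4$. Also, (\ref{char}) shows that $f_k''(0)\ge f_{k_*}''(0)\to2$. So there are constants $c_1,C_1>0$ such that
\begin{equation}\label{convex}
1\le f_k''(y)\le2C_1\qquad\text{for real }|y|\le c_1m\text{ and }k\le k_*.
\end{equation}

For fixed $K\ge1$ and $k\le k_*$ define
\[r_k=K+t_{k_*}-t_k,\qquad B_k=K^2-c_0r_k^2,\qquad\kappa=\min\{k\le k_*:\xi_1^k>B_k\},\]
with $\min\emptyset=\infty$. The barrier $B_k$ increases with $k$. We choose $c_0>0$, independent of $K$, so small that for large $n$
\begin{equation}\label{c0}
9(C_1+1)c_0\le1,\qquad 12c_0r_0\le\min(c_1,1)m,\qquad B_0\ge\max(\xi_1^0,-m^2).
\end{equation}

\begin{lem}\label{flow}
Fix $K,R\ge1$. Let $k\le k_*$, $|y|\le m/4$ and $-R\le\im y<0$. For $j\le k$ put $\zeta_j=f_j(y)$, $\eta_j=\im\zeta_j$ and $s_j=t_k-t_j$. Suppose that $\eta_k\ge\frac12$, and let $\ell=\eta_k/|\im y|$. Suppose also that there are $r\ge1$ and $\rho>0$ with $1/r\lesssim\rho\lesssim\ell\lesssim r\lesssim m$ and
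\begin{equation}\label{geom}
\dist\big(\zeta_j,(-\infty,B_j]\big)\gtrsim(\rho+s_j)(r+s_j)\qquad(j\le k).
\end{equation}
Then for $0<\theta\le|\im y|/16$ and $n\ge n_0(K,R,\nu)$,
\[\Pp\Big(\max_{j\le k\wedge\kappa}|Y_j(\zeta_j)-y|>\theta\Big)\lesssim\big(\theta r^{3/4}\sqrt{\ell\rho}\big)^{-\nu},\]
with a constant independent of $K$ and $R$.
\end{lem}
\begin{proof}
By (\ref{char}),
\begin{equation}\label{eta}
\eta_{j-1}-\eta_j=\frac{\delta_j|\im y|}{|1+\eps_jy|^2},\qquad\text{so}\qquad\eta_j\asymp|\im y|(\ell+s_j).
\end{equation}
In particular $h\eta_j\to0$ uniformly. Let $D_j=Y_j(\zeta_j)-y$, so that $D_0=0$. Let $J$ be the minimum of $k$, $\kappa$ and the first $j$ with $|D_j|>|\im y|/16$. For $j<J$, (\ref{ward}) applied to the state $\xi^j$ gives
\[S(\zeta_j)\le\Big(\frac{17}{16}+o(1)\Big)\frac{|\im y|}{\eta_j}.\]
Hence Lemma \ref{step}(i) applies to step $j+1$, with a multiple of $R$ in place of $R$ and with
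\[\bar S\asymp\frac1{\ell+s_j},\qquad d\asymp(\rho+s_j)(r+s_j).\]

Let $H_j=\max_{i\le j\wedge J}|\sum_{l\le i}(\mathcal N_l+\mathcal R_l)|$. By the Burkholder and Minkowski inequalities,
\[\|H_j\|_\nu\lesssim\Big(\int_{s_j}^\infty\frac{ds}{(\ell+s)(\rho+s)^2(r+s)^2}\Big)^{1/2}+\int_{s_j}^\infty\frac{ds}{(\ell+s)(\rho+s)(r+s)}.\]
Both terms are at most $(r+s_j)^{-1}(\ell+s_j)^{-1/2}(\rho+s_j)^{-1/2}$, the second by Cauchy--Schwarz. Since $\rho+s\gtrsim(\rho/\ell)(\ell+s)$,
\begin{equation}\label{H}
\|H_j\|_\nu\lesssim\frac{\sqrt{\ell/\rho}}{(\ell+s_j)(r+s_j)}.
\end{equation}

By (\ref{eta}), for $j\le J$ we have $|\mathcal L_j|\le a_j|D_{j-1}|$, where
\[a_j=\frac98\cdot\frac{\eta_{j-1}-\eta_j}{\eta_{j-1}}\lesssim\frac{\delta_j}{\ell+s_{j-1}},\qquad1+a_j\le\Big(\frac{\eta_{j-1}}{\eta_j}\Big)^{9/8}.\]
The discrete Gronwall inequality now gives
\[\max_{j\le J}|D_j|\le H_k+\sum_{j\le k}a_jH_{j-1}\Big(\frac{\eta_{j-1}}{\eta_k}\Big)^{9/8}.\]
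The coefficients are deterministic. By (\ref{H}), the $L^\nu$ norm of the right side is at most a constant times
\[\frac1{r\sqrt{\ell\rho}}+\sqrt{\frac\ell\rho}\,\ell^{-9/8}\int_0^\infty\frac{s^{-7/8}\,ds}{r+s}\lesssim\frac{r^{-1}+\ell^{-1/8}r^{-7/8}}{\sqrt{\ell\rho}}\lesssim\frac{r^{-3/4}}{\sqrt{\ell\rho}}.\]
If $|D_j|>\theta$ for some $j\le k\wedge\kappa$, then the same holds for some $j\le J$. So Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{rigid}
There is a constant $K_0$ such that the following hold for all $K\ge K_0$ and all $\nu$.

\emph{(i)} $\limsup_n\Pp(\kappa\le k_*)\lesssim K^{-\nu}$.

\emph{(ii)} For each fixed $w$ with $\im w\ge1$ and $|w|\ge4K^2$,
\[\limsup_n\Pp\Big(\kappa=\infty,\ \max_{k\le k_*}\big|Y_k(f_k(-\sqrt w))+\sqrt w\big|>\frac{\im\sqrt w}{|w|^{1/4}\im w}\Big)\lesssim|w|^{-\nu}.\]
\end{lem}
\begin{proof}
(i) Fix $k\le k_*$ and put $r=r_k$, so that $t_k=K-r+o(1)$. We construct a characteristic that ends just above $B_k$ in the complex plane. Let $y_1=\frac32c_0r$. By (\ref{convex}), (\ref{c0}) and the inequality $3c_0Kr\le K^2+\frac94c_0^2r^2$,
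\[f_k(y_1)\le\tfrac94C_1c_0^2r^2+3c_0Kr-\tfrac32c_0r^2\le B_k-\tfrac14c_0r^2,\qquad f_k(-2K)\ge2K^2-o(1)>B_k.\]
So $f_k(y_0)=B_k$ for some $y_0\in(-2K,y_1)$. By convexity $-f_k'(y_0)\gtrsim r$, and by (\ref{convex}) $|f_k'(y_0)|\lesssim r$. Put $y=y_0+\ii r^{1/3}/f_k'(y_0)$. In the notation of Lemma \ref{flow},
\[-\im y\asymp r^{-2/3},\qquad\zeta_k=B_k+\ii r^{1/3}+O(r^{-4/3}),\qquad\ell\asymp r.\]

For $j\le k$ we have $\re\zeta_j=f_j(y_0)+O(r^{-4/3})$. Since $y_0/(1+\eps y_0)\le y_0<y_1$,
\[f_j(y_0)-B_j\ge-s_jy_1+c_0(2rs_j+s_j^2)\ge\tfrac12c_0s_j(r+s_j).\]
Together with $\eta_j\gtrsim r^{1/3}$, this gives (\ref{geom}) with $\rho=r^{-2/3}$. Apply Lemma \ref{flow} with $R=1$ and $\theta=|\im y|/16$. Outside an event of probability $O(r^{-\nu/4})$,
\begin{equation}\label{nopart}
|\im Y_j(\zeta_j)|\lesssim r^{-2/3}\qquad(j\le k\wedge\kappa).
\end{equation}

Suppose now that the event of Lemma \ref{jump} holds, that $\kappa\le k$, and that $t_k-t_\kappa\le1/r$. By (\ref{c0}), $\kappa\ge1$ and $B_\kappa<\xi_1^\kappa\le B_\kappa+1$. In time $1/r$ both $B_j$ and $\zeta_j$ move by $O(1)$. Hence $\zeta_\kappa-\xi_1^\kappa=\ii r^{1/3}+O(1)$, and
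\[|\im Y_\kappa(\zeta_\kappa)|\ge|\im\phi(\zeta_\kappa-\xi_1^\kappa)|\gtrsim r^{-1/3}.\]
For large $K_0$ this contradicts (\ref{nopart}). The indices $j$ with $a\le r_j<a+1$ are covered by $O(a)$ such time windows. Summing $a^{1-\nu/4}$ over $a=K,K+1,\dots$ proves (i), since $\nu$ is arbitrary.

(ii) Write $\sqrt w=\alpha+\ii\gamma$, and take $k=k_*$, $y=-\sqrt w$ and $r=|w|^{1/2}\ge2K$. By (\ref{char}) and (\ref{adm}),
\[\zeta_j=w+s_j\sqrt w+o(1+s_j),\qquad\ell=2\alpha+o(1),\qquad1/r\le2\alpha\le2r.\]
We check (\ref{geom}) with $\rho=\ell$. We have
\[\re\zeta_j-B_j\ge\alpha^2-\gamma^2+s_j\alpha+c_0s_j^2-r^2/4-o(1+s_j).\]
The right side is $\gtrsim(r+s_j)^2$ if $\gamma\le\alpha/2$, and also if $s_j\ge Cr$ for a large constant $C$. In the remaining case $\gamma\gtrsim r+s_j$, and (\ref{geom}) follows from (\ref{eta}).

Now apply Lemma \ref{flow} with $R=r$ and $\theta=r^{-1/2}\gamma/\im w$, which is at most $\gamma/16$ for large $K_0$. Since $\theta r^{3/4}\ell\asymp r^{1/4}$ and $\nu$ is arbitrary, (ii) follows.
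\end{proof}

\subsection{Convergence}
\begin{proof}[Proof of Proposition \ref{main}]
For $t\in\R$ let $k(t)$ be the last index with $t_k\le t$. By (\ref{char}) and (\ref{adm}), $f_{k(t)}(y)\to y^2+ty$, locally uniformly in $y$ and $t$. Define
\[\Y^n_t(w)=-Y_k(w-t_k^2/4)-t_k/2,\qquad k=k(t).\]

\emph{Change of frame.} Fix $t$, put $y_*=-t/2$, and replace $v$ by $v+y_*/h$. The new quantities are
\[\hat f_k(y)=f_k(y_*+y)-f_k(y_*),\qquad\hat\xi_i^k=\xi_i^k-f_k(y_*),\qquad\hat Y_k(\zeta)=Y_k(\zeta+f_k(y_*))-y_*.\]
Thus $\hat f_{k(t)}(y)\to y^2$ and $f_{k(t)}(y_*)\to-t^2/4$. For large $n$ the new frame is $2L$-admissible with terminal index $k(t)$. So Lemma \ref{rigid} applies in it, with constants that do not depend on $t$.

\emph{Tightness.} Fix $T>0$. Apply Lemma \ref{rigid} in the frame for $t=T$, with $w=4K^2\ii$. Outside an event of limiting probability $O(K^{-1})$, the following hold for all $k=k(t)$ with $|t|\le T$: the particle $\xi_1^k$ is bounded above, and $Y_k$ is bounded at some point of a compact subset of $\Hh$. The bounds and the compact set depend only on $K$ and $T$. Hence $\sup_{|t|\le T}|\Y_t^n(\ii)|$ is tight, and with probability tending to one $\xi_1^k\le m^2$ on this time interval.

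Start at time $-T$, and stop the chain when $\xi_1^k>m^2$ or $|\Y^n_t(\ii)|>R$. Until then Lemma \ref{step}(ii) applies. After a Taylor expansion of the shift $t_k^2/4$, it shows that an increment of $\Y^n(w)$ has conditional $L^4$ norm $O(\sqrt{\delta_k})$ and conditional mean
\[\delta_k\Big(\Big(\frac1{\beta_k}-\frac12\Big)(\Y^n)''+\Y^n(\Y^n)'-\frac12+o(1)\Big).\]
The conditional covariance of the increments at $w$ and $w'$ is
\[\delta_k\Big(\frac2{\beta_k}\,\partial_w\partial_{w'}\frac{\Y^n(w)-\Y^n(w')}{w-w'}+o(1)\Big).\]
By Burkholder's inequality, the change of the stopped process between $t_j$ and $t_k$ has fourth moment $O((t_k-t_j)^2)$. Kolmogorov's criterion and Montel's theorem now show that $\Y^n$ is tight as a process with values in the holomorphic functions on $\Hh$, and that its limits are continuous in $t$. Pass to a subsequence and a probability space on which $\Y^n\to\Y$ almost surely, locally uniformly in $(t,w)$.

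\emph{The equation.} The $1/\beta_k$ are bounded. So (\ref{avg}) implies that
\[\sum_{s<t_k\le t}\frac{\delta_k}{\beta_k}\psi_n(t_{k-1})\to\frac1{\beta_0}\int_s^t\psi\]
whenever $\psi_n$ converges locally uniformly to a continuous function $\psi$. Apply this path by path to the means and covariances above. The stopped martingales are bounded in $L^4$, so their martingale property and their brackets pass to the limit for all but countably many $R$. Letting $R\to\infty$ gives condition (b) of Theorem \ref{hz} with $\beta=\beta_0$, for the moment with local martingales.

\emph{The poles.} In the variable $\omega(\zeta)=(e^{h\zeta}-1)/h$, which converges locally uniformly to $\zeta$, we have
\[\phi(\zeta-\xi)=\frac{e^{h\xi}}{\omega(\zeta)-\omega(\xi)}.\]
So $-Y_k$ is a Nevanlinna function of $\omega$, with mass $e^{h\xi_i^k}$ at $\omega(\xi_i^k)$. Convergence of Nevanlinna functions implies vague convergence of their measures. Thus whenever $t_k\to t$, the configuration $\{\xi_i^k+t_k^2/4\}$ converges vaguely to the measure of $\Y_t$. In particular $\Y_t$ is particle-generated.

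\emph{Condition (a).} Fix $t$. Let $\mathcal G$ be the union over integers $a\ge1$ of the sets
\[\{w\in a^{-3}(\mathbb Z+\ii\mathbb Z):\ a\le|w|\le a+3,\ \im w\ge1\},\]
the $a$th of which has $O(a^7)$ points. Apply Lemma \ref{rigid} in the frame for $t$ to finitely many points of $\mathcal G$. Let $n\to\infty$, and then exhaust $\mathcal G$. We find, for every $\nu$, that with probability $1-O(K^{-\nu})$ all poles of $\Y_t$ are at most $K^2$ and
\begin{equation}\label{net}
|\Y_t(w)-\sqrt w|\le\frac{\im\sqrt w}{|w|^{1/4}\im w}\qquad(w\in\mathcal G,\ |w|\ge4K^2).
\end{equation}

The right side of (\ref{net}) is at least $\frac12|w|^{-3/4}$ and at most $(\im\sqrt w)^{1/2}/\im w$. Also $|\Y_t'|\le|\Y_t|/\im w$, and the mesh of $\mathcal G$ near $w$ is $O(|w|^{-3})$. So (\ref{net}) extends, up to a constant factor, to all $w$ with $\im w\ge1$ and $|w|\ge5K^2$. On the rest of $\{\im w\ge1\}$, the Schwarz--Pick lemma bounds $\Y_t$ by a fixed power of $K$. Thus on this event the bounds in (a) hold with a fixed power of $K$ in place of $C_t$.

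It follows that (a) holds with variables $C_t$ whose moments of all orders are bounded uniformly in $t$. Consequently the brackets in (b) are integrable, and the local martingales are martingales.

Theorem \ref{hz} now shows that the poles of $\Y_0$ have the law of $(\mathcal A_i^{\beta_0})$. Since $t_{k_*}\to0$ and the subsequence was arbitrary, $\{\xi_i^{k_*}\}$ converges to this configuration in law for the vague topology. By Lemma \ref{rigid}(i), $\max(\xi_1^{k_*},0)$ is tight. So no particle escapes to $+\infty$, and the ordered points converge.
\end{proof}

It remains to check that (\ref{constants}) defines an admissible frame. Suppose that $n\le p_j\le Cn$ and $M=o(n)$. The equation for $v$ gives $n/M\le v\le Cn/M$, and
\[\sum_{j=0}^M\Big(\frac v{p_j+v}\Big)^2\le\frac v{n+v}\le\frac C{C+1}.\]
Hence
\begin{equation}\label{sizes}
h\asymp v^{-2/3}\asymp m^{-2},\qquad m^3\asymp v\asymp n/M\to\infty,\qquad\tau_j\asymp\frac mM\asymp\Big(\frac n{M^4}\Big)^{1/3}.
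\end{equation}
Let $g(u)=\log(1+n/u)+\sum_{j\ge1}\log(p_j+u)$. By (\ref{constants}), $g(v)=\log\mu_n$, $g'(v)=0$ and $g''(v)=2h^3$. Moreover $g'''=O(v^{-3})$ on $|u-v|\le v/2$. So, locally uniformly in $y$,
\begin{equation}\label{quad}
h^{-1}\big(g(v+y/h)-g(v)\big)=y^2+O(|y|^3/m).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t3}]
Use the type A chain of Lemma \ref{split}, and let $k_*$ be its number of steps. Choose $\bar b=\bar b(n)\ge n^2$ so large that the laws of $(h^{-1}\log\lambda_i)_i$ and $(h^{-1}\log(\bar b^Mx_i^{k_*}))_i$ are within Prokhorov distance $1/n$. Comparing sums with integrals gives, on $|u-v|\le v/2$,
\[g_{k_*}(u)+M\log\bar b=g(u)+O(M/n)=g(u)+o(h).\]
With (\ref{sizes}) and (\ref{quad}), this shows that the frame is admissible and that
\[\xi_i^{k_*}=h^{-1}\log(\bar b^Mx_i^{k_*}/\mu_n)+o(1).\]

The steps that replace factor $j$ take total time $h^{-2}\sum_{p_j<b\le\bar b}(b+v)^{-2}=(1+O(1/n))\tau_j$. Since $t_{k_*}\to0$, the hypothesis gives (\ref{avg}) for $s<t\le0$. It also forces $\beta_0\in[1,4]$. So we may continue the chain after $k_*$ by steps with $b=n+1$ and index $\beta_0$, and then (\ref{avg}) holds for all $s<t$. Proposition \ref{main} shows that $h^{-1}\log(\lambda_i/\mu_n)\to\mathcal A_i^{\beta_0}$ jointly in law. As $h\to0$, the same holds for $(\lambda_i-\mu_n)/\sigma_n$.
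\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
If $M=o(n^{1/4})$, then $\tau_M\to\infty$ by (\ref{sizes}). So $\beta_n(s)=\beta'$ on any bounded interval for large $n$.

If $M/n^{1/4}\to\infty$, the two durations $\tau'=h^{-2}/(p+v)$ and $\tau''=h^{-2}/(q+v)$ tend to zero, and
\[\int_0^t\frac{ds}{\beta_n(s)}=t\,\frac{\tau'/\beta'+\tau''/\beta''}{\tau'+\tau''}+O(\tau'+\tau'').\]
This tends to $t/\beta_0$ because $v=o(n)$. In both cases Theorem \ref{t3} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Use the infinite type B chain with $k_*=M$, so that $\lambda_i=p^Mx_i^M$. Since $M\ge n^{4/5}$, (\ref{sizes}) gives $m^{12}\asymp(n/M)^4\le M$. Hence $\delta_k\asymp m/M\lesssim m^{-11}$. On $|u-v|\le v/2$,
\[g_M(u)+M\log p-g(u)=M\Big(\frac up-\log\Big(1+\frac up\Big)\Big)=O(1/M)=o(h).\]
So the frame is admissible, and $\xi_i^M=h^{-1}\log(\lambda_i/\mu_n)+o(1)$. Condition (\ref{avg}) holds because $\beta^{(n)}\to\beta_0$. Proposition \ref{main} gives the result as before.
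\end{proof}

\section{Some remarks}
When all $\beta_j$ equal $\beta$, Theorem \ref{t3} concerns ordinary products. It gives $TW_\beta$ over each of the three fields, for all $M=o(n)$ and all degrees of freedom between $n$ and $Cn$. For square real factors this is the theorem of \cite{LZ}, which was proved there by high moments. So within this range the parameter can depend on the degrees of freedom of Wishart factors only when fields are mixed.

The rule for $\beta_0$ differs from the one in \cite{G}. Tridiagonal factors contribute their noises to a single random potential, where they partly cancel, so that two identically distributed factors double $\beta$. In (\ref{model}) the noise and the repulsion accumulate together, and only their ratio is seen at the edge.

Several questions remain open. For $M$ of order $n^{1/4}$ each factor lasts for a time of order one. One expects an Airy line ensemble whose index is periodic in time, but Theorem \ref{hz} does not cover this case. The exponent $4/5$ in Theorem \ref{t2} comes from the crude bound (\ref{hs}). We expect, but have not proved, that $1/4$ is also the true threshold for the two examples that follow that theorem. Finally, we have not treated $M$ of order $n$ or larger, nor the bulk of the spectrum.

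\end{document}
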